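# Federated Learning under Ordered Systematic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning with importance sampling selects agents and data by systematic sampling: the inclusion probabilities are laid end to end, and one uniform variate determines the whole sample. The probabilities have been optimized, but the order in which they are laid out has been left arbitrary. We ask how much the order alone can achieve. For any $K$ gradients in $\mathbb R^M$ and any inclusion probabilities, we construct in polynomial time an order for which a systematic sample of size $L$ has variance $O(M\log^8K/L^2)$, in units of the largest squared weighted gradient. Up to the logarithmic factor, no sampling scheme with the same probabilities does better in the worst case. By comparison, an arbitrary order can leave a variance of order one, a random order $1/L$, and sorting by any fixed key $L^{-2/M}$ in fixed dimension. Applied to agents and to data, the result reduces the steady-state error of the federated algorithm without changing its probabilities, weights or sampler.

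## I. Introduction

We study $K$ agents that cooperate with a server to compute

$$
w^o \triangleq \operatorname*{argmin}_{w\in\mathbb R^M}\frac1K\sum_{k=1}^K P_k(w),\qquad P_k(w)\triangleq\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}).
$$

In the importance sampling federated averaging algorithm (ISFedAvg) of Rizk, Vlaski and Sayed [1], iteration $i$ uses a set $\mathcal L_i$ of $L$ agents, which contains agent $k$ with probability $Lp_k$. A selected agent starts from $w_{k,0}=w_{i-1}$ and runs $E_k$ epochs. Each epoch uses a batch $\mathcal B_{k,i,e}$ of $B_k$ points, which contains point $n$ with probability $B_kp_n^{(k)}$. The updates are

$$
w_{k,e}=w_{k,e-1}-\frac{\mu}{Kp_kE_kB_k}\sum_{b\in\mathcal B_{k,i,e}}\frac{\nabla Q_k(w_{k,e-1};x_{k,b})}{N_kp_b^{(k)}},\qquad w_i=\frac1L\sum_{k\in\mathcal L_i}w_{k,E_k}. \tag{1}
$$

Reference [1] chooses the probabilities to minimize a bound on the gradient noise, and realizes them by systematic sampling [2], [3]. This sampler has a second input, the order in which the agents are listed. The order has no effect on the inclusion probabilities, but it decides which agents are selected together. The bound of [1] for sampling without replacement does not decrease with $L$, and for a bad order it cannot.

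We ask whether there is always a good order. For scalars, sorting gives a variance of order $1/L^2$. We show that vectors admit nearly the same rate in every dimension and for all probabilities, although no sorting rule attains it.

### A. Related Work

Work on importance sampling of agents, such as [1], [4], concentrates on the probabilities. Orders have been studied in survey sampling and particle filtering. Hartley and Rao [3] shuffle the list at random. Spatial designs [5] and resampling schemes [6] sort it along a space-filling curve. With $L$ independent variates in place of one, sorting along the Hilbert curve gives variance $O(L^{-1-2/M})$ for Lipschitz functions in fixed dimension, and no order improves that rate for that sampler [7]. We know of no earlier guarantee near $1/L^2$ for systematic sampling of general vectors with unequal probabilities.

**Table I.** Worst-case variance when the weighted gradients have norm at most one.

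| Scheme | Systematic | Variance |
|---|---|---|
| Given order [1] | yes | $\Theta(1)$, Lemma 5(a) |
| Random order [3] | yes | $\Omega(1/L)$, Lemma 5(b) |
| Sorting by a fixed key | yes | $\Omega(M^{-1}L^{-2/M})$, Lemma 5(c) |
| Hilbert order, $L$ variates [6], [7] | no | $O_M(L^{-1-2/M})$ |
| Cube method [8] | no | $O(M/L^2)$ |
| **This work** | **yes** | $O(M\log^8K/L^2)$ |
| Any scheme with the given probabilities | – | $\Omega(M/L^2)$, Lemma 5(d) |

Balanced designs [8], [9] obtain small variance by replacing the sampler. The recent heuristic of [10] starts from systematic designs on random orders and combines them by linear programming. One can also change the estimator, using sample-dependent weights [11] or control variates [12]. Our result shows that keeping both the sampler and the estimator costs at most a polylogarithmic factor over the best worst-case guarantee for the given probabilities.

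The closest ordering result is the Steinitz lemma: vectors of norm at most one with zero sum can be ordered so that all partial sums have norm at most $M$ [13]. The bound was recently improved to $O(\sqrt M)$ [14], and such orders have been used for consecutive passes over data [15]. For equal probabilities, our problem reduces to this lemma, as shown in Lemma 5(e). For unequal probabilities the reduction fails, because exchanging two agents displaces every agent between them.

Our proof uses the Gram–Schmidt walk [16] and repeated halving in the manner of [17], [18]. The integral in (4) is the one behind Owen's multilinear extension [19]. The use of sums of frequencies in Appendix B follows an idea of Halász [20].

### B. Inclusion Probabilities and Orders

Write $\theta_k=Lp_k\in(0,1]$. Given an order, let $\Pi_k$ be the sum of $\theta_\ell$ over the agents $\ell$ that precede $k$. Systematic sampling draws a *start* $d$ uniformly from $[0,1)$. It selects agent $k$ when the interval $[\Pi_k,\Pi_k+\theta_k)$ meets $d+\mathbb Z$, which happens with probability $\theta_k$.

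For example, take four agents with $\theta_k=1/2$. The sample consists of positions $\{1,3\}$ or $\{2,4\}$. If the gradients are listed as $+1,-1,+1,-1$, their mean is estimated as $\pm1$. If they are listed as $+1,+1,-1,-1$, the estimate is always exact.

In general, let $g_1,\dots,g_K$ be the vectors whose mean is to be estimated. Set

$$
G\triangleq\max_k\frac{\|g_k\|}{Kp_k},\qquad v_k\triangleq\frac{g_k}{Kp_kG},
$$

so that $\|v_k\|\le1$. Let $n_k(d)$ count the points of $d+\mathbb Z$ in the interval of agent $k$. The estimation error is

$$
\frac1L\sum_{k}n_k(d)\frac{g_k}{Kp_k}-\frac1K\sum_kg_k=\frac GLF(d),\qquad F(d)\triangleq\sum_k\big(n_k(d)-\theta_k\big)v_k. \tag{2}
$$

The variance is therefore $(G/L)^2\int_0^1\|F\|^2$. The definition of $F$ makes sense for arbitrary $\theta_k>0$, and we construct the order in that generality.

Throughout, $K\ge2$, and $C$ denotes an absolute constant that may change from line to line.

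## II. Algorithm Derivation

The order is built by repeatedly splitting the list into a left and a right part. We track the expected error function when each current part is shuffled uniformly, and we choose the splits so that this expectation moves very little.

For an integer $m$ and a set $W$ of agents, define

$$
z_k(m)\triangleq e^{-2\pi\imath m\theta_k},\qquad u_k(m)\triangleq1-z_k(m),
$$

$$
A_W(m)\triangleq\sum_{k\in W}u_k(m),\qquad \Lambda_W(m)\triangleq\sum_{k\in W}|u_k(m)|,\qquad D_W(m)\triangleq\operatorname{Re}A_W(m)=\frac12\sum_{k\in W}|u_k(m)|^2.
$$

We omit $W$ when it contains all agents, and omit $m$ when it is fixed. The function $F$ has zero mean. Its other Fourier coefficients are

$$
\widehat F(m)=\frac1{2\pi\imath m}\sum_kv_ku_k\prod_{\ell\text{ before }k}z_\ell. \tag{3}
$$

A uniform shuffle of $W$ is obtained by sorting independent uniform times. The expectation of the sum in (3), for the list $W$ alone, is thus

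$$
f_W(m)\triangleq\sum_{k\in W}v_ku_k\int_0^1\prod_{\ell\in W\setminus\{k\}}(1-tu_\ell)\,dt. \tag{4}
$$

**Lemma 1 (Expected error of a shuffled list).** For every $W$ and $m$,

$$
\|f_W(m)\|\le\frac{12\,\Lambda_W(m)}{1+|A_W(m)|}.
$$

*Proof.* See Appendix A.

This ratio is large when the $u_k$ cancel. If half of the $\theta_k$ equal $K^{-1/2}$ and the others equal $1-K^{-1/2}$, it has order $\sqrt K$ at $m=1$. We therefore make the first split a biased one, which sends agent $k$ to the left with probability $\omega_k$. The next lemma shows that one such split controls the cancellation over all relevant frequencies.

Set $T\triangleq K^4$. For $1\le m\le T$, let $R_m\triangleq1$ if $D(m)\le1/K$, and otherwise let

$$
R_m\triangleq\frac{\Lambda(m)}{|\sum_k\omega_ku_k(m)|}+\frac{\Lambda(m)}{|\sum_k(1-\omega_k)u_k(m)|}.
$$

**Lemma 2 (Choice of the first split).** For any $\theta_1,\dots,\theta_K$, one can find in expected polynomial time weights $\omega_k\in[1/4,3/4]$ such that

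$$
\sum_{m=1}^T\frac{R_m}m\le C\log^{5/2}K. \tag{5}
$$

*Proof.* See Appendix B.

Fix these weights, and note that $R_m\ge1$. With an absolute constant $C_0\ge1$ to be fixed in Lemma 3, put

$$
\rho_m\triangleq C_0R_m\log K,\qquad\Gamma\triangleq\sum_{m=1}^T\frac{\rho_m}m\le C\log^{7/2}K. \tag{6}
$$

Call a set $W$ *regular* if $\|f_W(m)\|\le\rho_m$ for all $1\le m\le T$.

Consider now an ordered partition of the agents into *cells*. Let $\Pi_W$ be the sum of $\theta_k$ over the cells that precede $W$. To a split of $W$ into a left part $W'$ and a right part $W''$, we associate the $\mathbb R^M$-valued trigonometric polynomial $\xi$ of degree at most $T$ with zero mean and coefficients

$$
\widehat\xi(m)\triangleq\frac{e^{-2\pi\imath m\Pi_W}}{2\pi\imath m}\Big(f_{W'}+f_{W''}\prod_{k\in W'}z_k-f_W\Big),\qquad1\le m\le T. \tag{7}
$$

This is the change that the split causes in the expected error, at frequencies up to $T$. It does not depend on how other cells are split, since those splits leave $\Pi_W$ unchanged.

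A *fair split* sends each agent left or right by an independent fair coin. A fair split followed by uniform shuffles of both parts is a uniform shuffle of $W$. Hence $\mathbb E\xi=0$ for a fair split.

We equip these polynomials with the Euclidean norm

$$
\|\xi\|_*^2\triangleq\sum_{m=1}^T\frac m{\rho_m}\|\widehat\xi(m)\|^2.
$$

Call a split *regular* if $W$, $W'$ and $W''$ are regular. In that case $\|\widehat\xi(m)\|\le\rho_m/m$, so that $\|\xi\|_*\le\sqrt\Gamma$.

To make the changes in different cells cancel, we use the following result.

**Gram–Schmidt walk [16].** Given vectors $b_1,\dots,b_n$ of norm at most one in a Euclidean space, one can sample in polynomial time signs $\epsilon_a\in\{\pm1\}$ such that, for every vector $y$,

$$
\mathbb E\exp\Big\langle y,\sum_a\epsilon_ab_a\Big\rangle\le\exp\big(C\|y\|^2\big). \tag{8}
$$

Multiplying all signs by one independent fair sign preserves (8) and ensures that $\mathbb E\epsilon_a=0$.

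**Algorithm 1 (Ordering for systematic sampling)**

1. Compute the weights of Lemma 2. Set $J=\lceil2\log_2K\rceil+2$ and $s=\lceil2\log_2K\rceil$.
2. Form two cells by sending each agent $k$ left with probability $\omega_k$, independently.
3. For each stage $j=1,\dots,J$:
   - Draw $2^s$ independent fair splits of every cell. These are its *candidates*.
   - Halve the candidates $s$ times. In each round, pair the remaining candidates within each cell and give every pair $(\xi,\xi')$ a sign. Pairs of regular splits are signed together, across all cells, by the Gram–Schmidt walk on the vectors $(\xi-\xi')/(2\sqrt\Gamma)$. Other pairs receive fair signs. Keep $\xi$ for the sign $+1$ and $\xi'$ for the sign $-1$.
   - Split each cell according to its surviving candidate.
4. If all cells and candidates were regular and no final cell contains two agents, output the resulting order. Otherwise return to step 2.

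Running times count operations on real numbers. The quantities (4) are integrals of explicit polynomials, so each pass takes time polynomial in $K$ and $M$.

## III. Convergence Analysis

### A. Modeling Conditions

The ordering result needs no assumption on the risks. For its application to (1), we use the following conditions.

**Assumption 1.** Each $P_k$ is $\nu$-strongly convex, and each $\nabla Q_k(\cdot\,;x_{k,n})$ is $\delta$-Lipschitz.

**Assumption 2.** The probabilities are fixed, with $0<Lp_k\le1$ and $0<B_kp_n^{(k)}\le1$. Agents and batches are drawn by systematic sampling from fixed orders, with independent starts.

### B. Error Recursion

We first show that the sets met by Algorithm 1 are regular with high probability.

**Lemma 3 (Regularity of random cells).** Let $0<t\le1$. Suppose $W$ contains the agents independently, either with probabilities $t\omega_k$ or with probabilities $t(1-\omega_k)$. If $C_0$ is large enough, then $W$ is regular with probability at least $1-K^{-16}$.

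*Proof.* See Appendix C.

We next relate the error of the learning algorithm to the sampling variances. Let $V$ be the variance in (2) for $g_k=\nabla P_k(w^o)$. Let $V_k$ be the corresponding variance of one batch at agent $k$, for the vectors $\nabla Q_k(w^o;x_{k,n})$. Define

$$
\sigma^2\triangleq V+\frac1{LK^2}\sum_{k=1}^K\frac{V_k}{p_kE_k},\qquad\gamma\triangleq\max_{k,n}\frac1{Kp_kN_kp_n^{(k)}},\qquad H\triangleq\max_{k,n}\|\nabla Q_k(w^o;x_{k,n})\|.
$$

**Lemma 4 (Mean-square error for given orders).** Let $\widetilde w_i=w^o-w_i$. Under Assumptions 1 and 2, if $\mu\le\nu/(8\gamma^2\delta^2)$, then

$$
\mathbb E\|\widetilde w_i\|^2\le\Big(1-\frac{\mu\nu}2\Big)^i\|\widetilde w_0\|^2+\frac{6\mu\sigma^2}\nu+\frac{48\mu^2\gamma^4\delta^2H^2}{\nu^2}. \tag{9}
$$

The last term may be dropped if every $E_k=1$.

*Proof.* See Appendix D.

The orders enter (9) only through $\sigma^2$.

### C. Main Theorems

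**Theorem 1 (A balanced order exists for all probabilities).** Let $\theta_k>0$ and $\|v_k\|\le1$ for $k=1,\dots,K$. Algorithm 1 runs in expected polynomial time, and its output satisfies

$$
\mathbb E\int_0^1(y^{\mathsf T}F)^2\le C\|y\|^2\log^8K\qquad\text{for every }y\in\mathbb R^M. \tag{10}
$$

With probability at least $1/2$, the output is an order for which both

$$
\int_0^1\|F\|^2\le CM\log^8K \tag{11}
$$

and, for all starts $d$ outside a set of measure at most $K^{-2}$,

$$
\|F(d)\|\le C\sqrt{M+\log K}\,\log^4K. \tag{12}
$$

*Proof.* See Appendix E.

The proof uses $K$ only as an upper bound on the number of agents. This has two consequences.

*Every start is good at finite precision.* Suppose all $\theta_k$ are multiples of $1/n$, and apply the theorem with $K+n$ in place of $K$. The function $F$ is constant on intervals of length $1/n$, while the set where (12) fails has measure below $1/n$. That set is therefore empty.

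*The dependence on $K$ can be removed.* Suppose $\sum_k\theta_k=L$. Move each $v_k$ to a nearest point of a $1/L$-net of the unit ball with at most $(3L)^M$ points. This changes $F$ by at most $2$. List agents with the same net point consecutively, and treat each such run as one agent. Then (11) gives an order with

$$
\int_0^1\|F\|^2\le CM^9\log^8(3L),
$$

whatever the size of the population.

We now apply (11) to the list of agents and to each list of data. Put

$$
G\triangleq\max_k\frac{\|\nabla P_k(w^o)\|}{Kp_k},\qquad G_k\triangleq\max_n\frac{\|\nabla Q_k(w^o;x_{k,n})\|}{N_kp_n^{(k)}}.
$$

By (2), we obtain $V\le CMG^2\log^8K/L^2$ and $V_k\le CMG_k^2\log^8N_k/B_k^2$, where $V_k=0$ if $N_k=1$. Substituting into Lemma 4 proves the following.

**Theorem 2 (Mean-square error under ordered systematic sampling).** Under the conditions of Lemma 4, the agents and their data can be ordered so that (9) holds with

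$$
\sigma^2\le CM\left(\frac{G^2\log^8K}{L^2}+\frac1{LK^2}\sum_{k=1}^K\frac{G_k^2\log^8N_k}{p_kE_kB_k^2}\right). \tag{13}
$$

## IV. Importance Sampling

### A. Combination with the Optimal Probabilities

The bound (13) involves the largest weighted gradients, and the probabilities of [1] keep these small. Assume that those probabilities satisfy Assumption 2.

At the data level, they are proportional to $\|\nabla Q_k(w^o;x_{k,n})\|$. Then $G_k$ is the average gradient norm at agent $k$, and the data variability constant of [1] is $\sigma_{s,k}^2=6G_k^2/(E_kB_k)$. At the agent level, $p_k=a_k/(K\sigma_s)$, where

$$
a_k^2=\sigma_{s,k}^2+\Big(3+\frac6{E_kB_k}\Big)\|\nabla P_k(w^o)\|^2,\qquad\sigma_s=\frac1K\sum_ka_k.
$$

Here $\sigma_s^2$ is the optimized noise bound of [1] for sampling without replacement. It follows that $G^2\le\sigma_s^2/3$ and $G_k^2/(E_kK^2p_k^2)\le B_k\sigma_s^2/6$. Hence (13) gives

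$$
\sigma^2\le CM\left(\frac{\log^8K}{L^2}+\frac1L\sum_kp_k\frac{\log^8N_k}{B_k}\right)\sigma_s^2.
$$

### B. Performance Limits

**Lemma 5 (Benchmarks at equal probabilities).** Let $\theta_k=L/K$ for all $k$.

(a) For $K=2L$, there are unit vectors with zero sum and an order for which $\|F(d)\|=L$ for every $d$.

(b) For unit vectors with zero sum, a uniformly random order gives $\mathbb E\|F(d)\|^2=L(K-L)/(K-1)$.

(c) For any total order on the unit ball, there are $K=2L$ vectors in the ball which, when sorted in that order, give $\|F(d)\|\ge L^{1-1/M}/(16\sqrt M)$ for every $d$.

(d) Suppose $M+1$ divides $K$ and $L\equiv\lfloor(M+1)/2\rfloor\pmod{M+1}$. There are $K$ unit vectors with zero sum such that the sum of any $L$ of them has squared norm at least $M/4$.

(e) Any vectors of norm at most one have an order for which $\|F(d)\|\le C\sqrt M$ for every $d$.

*Proof.* See Appendix F.

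Parts (a) and (d) carry over to the learning algorithm. Take $N_k=B_k=E_k=1$ and $P_k(w)=\frac12\|w+v_k\|^2$, with unit vectors $v_k$ of zero sum. Then $w^o=0$, the probabilities of [1] are uniform, and

$$
w_i=(1-\mu)w_{i-1}-\frac\mu L\sum_{k\in\mathcal L_i}v_k.
$$

The steady-state error equals $\mu V/(2-\mu)$. For the order in (a), it does not depend on $L$. For the vectors in (d), it is at least $\mu M/(8L^2)$ for every scheme with these probabilities that draws its samples independently across iterations. The first term of (13) is therefore optimal up to its logarithmic factor.

### C. Practical Issues

Like the probabilities of [1], the orders of Theorem 2 depend on $w^o$. For quadratic risks, the order can be computed without it. Write $\nabla P_k(w)=S_kw-r_k$. Run Algorithm 1 on the matrices $[S_k,r_k]/(Kp_k\bar G)$, viewed as vectors, where $\bar G$ normalizes their largest Frobenius norm to one. Since (10) does not depend on the dimension, applying it to each coordinate of the gradient gives

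$$
\mathbb EV\le\frac{CM(1+\|w^o\|^2)\bar G^2\log^8K}{L^2}.
$$

The expectation is over an order computed once, before training.

The guarantees are asymptotic. The bound on $V$ improves on the rate $1/L$ only when $L$ is large compared with $M\log^8K$. The running time of Algorithm 1 is a polynomial of high degree, and we report no experiments.

## V. Conclusion

The order of the list can move the variance of systematic sampling from order one to order $M/L^2$, up to a polylogarithmic factor, and an order with the latter guarantee exists for all gradients and all inclusion probabilities. One uniform variate and a fixed list thus nearly match the worst-case guarantee of the best sampling design with the same probabilities. For equal probabilities the logarithmic factor is unnecessary. We do not know whether it can be removed in general.

## Appendix A: Proof of Lemma 1

For a set $U$ of agents, let $\phi(t)=\prod_{\ell\in U}(1-tu_\ell)$, and let $\phi_\ell$ be the same product without factor $\ell$. Since $|u_\ell|^2=2\operatorname{Re}u_\ell\le4$, we have $|1-tu_\ell|^2=1-t(1-t)|u_\ell|^2$. Consequently, on $[0,1]$,

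$$
|\phi(t)|\le1,\qquad|\phi_\ell(t)|\le e^{1/2}e^{-t(1-t)D_U}.
$$

From $\phi=(1-tu_\ell)\phi_\ell$ and $\phi'=-\sum_\ell u_\ell\phi_\ell$ we obtain

$$
A_U\phi=-\phi'-t\sum_{\ell\in U}u_\ell^2\phi_\ell.
$$

For $D_U>0$, symmetry about $t=1/2$ gives

$$
\int_0^1te^{-t(1-t)D_U}dt=\int_0^{1/2}e^{-t(1-t)D_U}dt\le\frac2{D_U}.
$$

Integrating the identity and using $\sum_\ell|u_\ell|^2=2D_U$, we find

$$
|A_U|\,\Big|\int_0^1\phi\Big|\le2+4e^{1/2}<9.
$$

This also holds when $D_U=0$, since then $A_U=0$.

Take $U=W\setminus\{k\}$. As $1+|A_W|\le3+|A_U|$, the integral in (4) has modulus at most $12/(1+|A_W|)$. Summing over $k$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

We have $|u_k(m+m')|\le|u_k(m)|+|u_k(m')|$. By Minkowski's inequality, $\sqrt D$ is therefore a subadditive function on $\mathbb Z$. It is also even.

Partition the frequencies $m\le T$ with $D(m)>1/K$ into the nonempty *classes*

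$$
\mathcal M=\{m\le T:\ 2^j\le m<2^{j+1},\ \tau<D(m)\le2\tau\},\qquad\tau\in\{1/K,2/K,4/K,\dots\}.
$$

Since $D\le2K$, there are $O(\log^2K)$ classes. For a class $\mathcal M$, let $\kappa=|\mathcal M|/2^j$ be its density and $q$ its greatest common divisor. Then

$$
\sum_{m\in\mathcal M}\frac1m\le\kappa,\qquad q\le\frac2\kappa. \tag{14}
$$

**Step 1: Few classes are dense.** Suppose at least $5r$ classes have the same $j$ as $\mathcal M$ and a larger $\tau$. Taking a frequency from every fifth one gives $m_1,\dots,m_r$ with

$$
\sqrt{D(m_1)}>4\sqrt{2\tau},\qquad\sqrt{D(m_{a+1})}>4\sqrt{D(m_a)}.
$$

The $2^r$ translates of $\mathcal M$ by subset sums of these frequencies are disjoint. Indeed, if two translates met, the largest index $a$ at which their subsets differ would satisfy

$$
\sqrt{D(m_a)}\le2\sqrt{2\tau}+\sum_{b<a}\sqrt{D(m_b)}<\Big(\frac12+\frac13\Big)\sqrt{D(m_a)}.
$$

All translates lie in $[1,(r+1)2^{j+1}]$, so $\kappa\le2(r+1)2^{-r}$. The sum of $\kappa^{1/4}$ over the classes with a given $j$ is thus bounded by a constant, and

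$$
\sum_{\text{classes}}\kappa^{1/4}\le C\log K. \tag{15}
$$

**Step 2: One sign pattern serves a whole class.** Let $\beta_k\in(-1/2,1/2]$ be congruent to $q\theta_k$ modulo one, and set

$$
\psi_k^q\triangleq\operatorname{sign}\beta_k,\qquad S(m)\triangleq\Big|\sum_k\psi_k^q\operatorname{Im}u_k(m)\Big|.
$$

We claim that

$$
\Lambda(m)\le\sqrt2\,S(m)+\frac{140D(m)}\kappa\qquad\text{for all }m\in\mathcal M. \tag{16}
$$

Write $\max\mathcal M=ql$ and $n=|\mathcal M|$, so that $1\le l/n\le2/\kappa$. The set $\mathcal M/q$ generates $\mathbb Z/l\mathbb Z$ and occupies $n$ distinct residues, including zero. Its undirected Cayley graph is connected, and each closed neighborhood has at least $n$ vertices. The closed neighborhoods of every third vertex on a shortest path are disjoint, so the diameter is at most $3l/n$.

Each integer $1\le b\le4l$ is therefore congruent modulo $l$ to a signed sum of at most $3l/n$ elements of $\mathcal M/q$. Adding at most $4+3l/n$ copies of $\pm l$ turns the congruence into an equality. In total we use at most $10l/n$ terms, and subadditivity gives

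$$
D(qb)\le2\tau\Big(\frac{10l}n\Big)^2\le\frac{800\tau}{\kappa^2},\qquad1\le b\le4l. \tag{17}
$$

Call agent $k$ *far* if $|\beta_k|>1/(4l)$. For such an agent,

$$
\Big|\sum_{b=1}^{4l}e^{2\pi\imath b\beta_k}\Big|\le\frac1{2|\beta_k|}\le2l.
$$

The average of $1-\cos(2\pi b\beta_k)$ over $1\le b\le4l$ is then at least $1/2$. Since $D(qb)=\sum_k(1-\cos2\pi b\beta_k)$, averaging (17) shows that at most $1600\tau/\kappa^2$ agents are far. By the Cauchy–Schwarz inequality, for $m\in\mathcal M$,

$$
\Lambda_{\rm far}(m)\le\Big(\frac{1600\tau}{\kappa^2}\cdot2D(m)\Big)^{1/2}\le\frac{57D(m)}\kappa.
$$

Now write $m=qb$ with $b\le l$. If $k$ is not far, the angle $2\pi b\beta_k$ has modulus at most $\pi/2$. Hence

$$
|u_k(m)|\le\sqrt2\,|\sin2\pi b\beta_k|=\sqrt2\,\psi_k^q\operatorname{Im}u_k(m).
$$

Summing gives $\Lambda\le\sqrt2\,S+(1+\sqrt2)\Lambda_{\rm far}$, which proves (16).

**Step 3: Random weights.** If there are no classes, take $\omega_k=1/2$. Otherwise let $\mathcal Q$ be the set of the divisors $q$ of all classes, and put

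$$
Z\triangleq\sum_{q\in\mathcal Q}q^{-3/4}\le4|\mathcal Q|^{1/4}\le C\log^{1/2}K,\qquad c_q\triangleq\frac{q^{-3/4}}{4Z}.
$$

With $t_q$ independent and uniform on $[-1,1]$, define

$$
\omega_k\triangleq\frac12+\sum_{q\in\mathcal Q}c_qt_q\psi_k^q\in[1/4,3/4].
$$

Fix $m$ in a class with divisor $q$. The real part of $\sum_k\omega_ku_k$ is at least $D/4$. Given all variables other than $t_q$, its imaginary part is uniform on an interval of length $2c_qS\le2S$. The function $1/\max(D/4,|x|)$ is even and nonincreasing in $|x|$. Therefore

$$
\mathbb E\frac S{|\sum_k\omega_ku_k|}\le\frac1{2c_q}\int_{-S}^S\frac{dx}{\max(D/4,|x|)}\le\frac{C\log K}{c_q},
$$

where we used $S\le2K$ and $D>1/K$. The same bound holds for the weights $1-\omega_k$.

Combining this with (16) and (14),

$$
\mathbb E\sum_{m\in\mathcal M}\frac{R_m}m\le C\kappa\Big(q^{3/4}\log^{3/2}K+\frac1\kappa\Big)\le C\big(\kappa^{1/4}\log^{3/2}K+1\big).
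$$

By (15), the sum over all classes is at most $C\log^{5/2}K$. Frequencies outside the classes contribute $O(\log K)$. By Markov's inequality, (5) holds with probability at least $1/2$. It can be checked directly, so we redraw the $t_q$ until it holds. ∎

## Appendix C: Proof of Lemma 3

Fix $m\le T$. If $D(m)\le1/K$, then $\Lambda_W\le\sqrt{2KD}\le\sqrt2$, and Lemma 1 gives $\|f_W\|\le\rho_m$ for large $C_0$.

Otherwise put $\alpha=|\mathbb EA_W|$. The definition of $R_m$ gives $\mathbb E\Lambda_W\le R_m\alpha$. The independent summands of $A_W$ have modulus at most $2$, and their variances add up to at most

$$
\sum_k\mathbb P(k\in W)|u_k|^2=2\operatorname{Re}\mathbb EA_W\le2\alpha.
$$

Apply Bernstein's inequality to the real and imaginary parts of $A_W$, and to $\Lambda_W$. With probability at least $1-K^{-20}$,

$$
|A_W-\mathbb EA_W|\le\frac\alpha2+C\log K,\qquad\Lambda_W\le2R_m\alpha+C\log K.
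$$

The first inequality gives $\alpha\le2|A_W|+C\log K$. Since $R_m\ge1$, the second then gives

$$
\Lambda_W\le CR_m(1+|A_W|)\log K.
$$

Lemma 1 yields $\|f_W\|\le\rho_m$ for large $C_0$. A union bound over the $K^4$ frequencies completes the proof. ∎

## Appendix D: Proof of Lemma 4

Write the local update in (1) as $w_{k,e}=w_{k,e-1}-(\mu/E_k)h_{k,e}(w_{k,e-1})$. Each $h_{k,e}$ is $\gamma\delta$-Lipschitz and satisfies $\|h_{k,e}(w^o)\|\le\gamma H$. The function

$$
h(w)\triangleq\frac1L\sum_{k\in\mathcal L_i}\frac1{E_k}\sum_{e=1}^{E_k}h_{k,e}(w)
$$

is also $\gamma\delta$-Lipschitz, and it is an unbiased estimate of the aggregate gradient. Conditioning on $\mathcal L_i$ shows that $\mathbb E\|h(w^o)\|^2=\sigma^2$. Define the incremental error $\boldsymbol q_i$ by

$$
\widetilde w_i=\widetilde w_{i-1}+\mu h(w_{i-1})+\mu\boldsymbol q_i.
$$

It vanishes if every $E_k=1$.

Let $\Delta=\max_{k,e}\|w_{k,e}-w_{i-1}\|$. Then $\Delta\le\mu\gamma(H+\delta\|\widetilde w_{i-1}\|+\delta\Delta)$. Since $\nu\le\delta$ and $\gamma\ge1$, the step-size condition gives $\mu\gamma\delta\le1/8$. Hence

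$$
\|\boldsymbol q_i\|\le\gamma\delta\Delta\le2\mu\gamma^2\delta\big(H+\delta\|\widetilde w_{i-1}\|\big).
$$

Given $w_{i-1}$, strong convexity yields

$$
\mathbb E\|\widetilde w_{i-1}+\mu h(w_{i-1})\|^2\le\big(1-2\mu\nu+2\mu^2\gamma^2\delta^2\big)\|\widetilde w_{i-1}\|^2+2\mu^2\sigma^2,
$$

and the factor in parentheses is at most $1-7\mu\nu/4$. Now use

$$
\|a+b\|^2\le\Big(1+\frac{\mu\nu}2\Big)\|a\|^2+\frac3{\mu\nu}\|b\|^2
$$

with $b=\mu\boldsymbol q_i$. Since $24\mu^3\gamma^4\delta^4/\nu\le3\mu\nu/8$, we obtain

$$
\mathbb E\|\widetilde w_i\|^2\le\Big(1-\frac{\mu\nu}2\Big)\mathbb E\|\widetilde w_{i-1}\|^2+3\mu^2\sigma^2+\frac{24\mu^3\gamma^4\delta^2H^2}\nu.
$$

Iterating gives (9). ∎

## Appendix E: Proof of Theorem 1

We analyze one pass through steps 2 and 3 of Algorithm 1. Let $\mathcal E$ be the event that step 4 accepts it.

**Step 1: Acceptance.** Every sign has conditional mean zero. Given the candidates of a stage, each one therefore survives with probability $2^{-s}$. Given the earlier stages, the split of any single cell is thus a fair split, although the splits of different cells are dependent.

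Label the cells, including empty ones, by their left–right addresses. By induction, a cell with a given address after stage $j$ contains the agents independently, with probabilities $2^{-j}\omega_k$ or $2^{-j}(1-\omega_k)$. The two parts of every candidate at stage $j$ have laws of the same form.

There are at most $2^{J+2}(1+2^{s+1})\le160K^4$ such sets. By Lemma 3, the probability that any of them is irregular is at most $160K^{-12}<1/4$. Two given agents remain together through all stages with probability at most $2^{-J}$, so some pair does with probability at most $1/8$.

Hence $\mathbb P(\mathcal E)\ge1/2$. This proves the claim on the running time. It also shows that conditioning on $\mathcal E$ at most doubles the expectation of a nonnegative variable.

**Step 2: Decomposition.** Let $F_j$ be the expected error function when the cells after stage $j$ are shuffled uniformly, truncated to frequencies $|m|\le T$. By (3), (4) and (7), the difference $F_j-F_{j-1}$ is the sum of the polynomials $\xi$ of the surviving candidates.

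Follow the sum, over cells, of the average of the remaining candidates. Call its initial value $Y_j$. Its final value is $F_j-F_{j-1}$. The round that leaves $2^r$ candidates per cell changes it by

$$
2^{-r}\sum_{\text{pairs}}\epsilon\,\frac{\xi-\xi'}2,
$$

where $\epsilon$ is the sign of the pair. Let $X_{j,r}$ be the part of this change that comes from pairs of regular splits, and set

$$
X\triangleq\sum_{j=1}^J\Big(Y_j+\sum_{r=0}^{s-1}X_{j,r}\Big).
$$

On $\mathcal E$, we have $F_J=F_0+X$, and $F_J$ is the truncation of the error function $F$ of the output. Regularity of the first two cells and the bound $\|\widehat F(m)\|\le K/(\pi|m|)$ from (3) then give

$$
\sup_d\|F_0(d)\|\le\Gamma,\qquad\int_0^1\|F-F_J\|^2\le\frac{K^2}T=K^{-2}. \tag{18}
$$

**Step 3: Concentration at a fixed start.** Fix $d$ and a unit vector $y$. By the Cauchy–Schwarz inequality, every polynomial $\xi$ in our space satisfies

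$$
|y^{\mathsf T}\xi(d)|\le2\sum_{m=1}^T\|\widehat\xi(m)\|\le2\sqrt\Gamma\,\|\xi\|_*.
$$

Apply (8) to this linear functional. Given everything before the round, for every real $\lambda$,

$$
\mathbb E\exp\big(\lambda y^{\mathsf T}X_{j,r}(d)\big)\le\exp\big(C\lambda^24^{-r}\Gamma^2\big).
$$

For $Y_j$ we use the crude bound $\|f_W\|\le2|W|$. It gives $\|\xi(d)\|\le C|W|\log K$ for every split of $W$. Given the earlier stages, the candidates are independent and have mean zero. Since $\sum_W|W|^2\le K^2\le2^s$, Hoeffding's lemma gives, conditionally on those stages,

$$
\mathbb E\exp\big(\lambda y^{\mathsf T}Y_j(d)\big)\le\exp\big(C\lambda^2\log^2K\big).
$$

Multiplying these conditional bounds and using (6),

$$
\mathbb E\exp\big(\lambda y^{\mathsf T}X(d)\big)\le\exp\big(C\lambda^2J(\Gamma^2+\log^2K)\big)\le\exp\big(C\lambda^2\log^8K\big). \tag{19}
$$

**Step 4: Conclusion.** Inequality (19) implies $\mathbb E(y^{\mathsf T}X(d))^2\le C\log^8K$. Integrating over $d$, conditioning on $\mathcal E$ and using (18) proves (10). Summing (10) over an orthonormal basis and applying Markov's inequality shows that (11) holds with probability at least $3/4$.

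Next take $8T$ equally spaced starts and a $1/2$-net of the unit sphere with at most $5^M$ points. Bernstein's inequality for the derivative of a trigonometric polynomial shows that $\sup_d\|X(d)\|$ is at most four times the maximum of $|y^{\mathsf T}X(d)|$ over these starts and directions. By (19) and a union bound,

$$
\sup_d\|X(d)\|\le C\sqrt{M+\log K}\,\log^4K
$$

with probability at least $7/8$, and hence with probability at least $3/4$ given $\mathcal E$. By (18), $\|F-F_J\|\le1$ outside a set of measure at most $K^{-2}$. This gives (12), and both (11) and (12) hold with probability at least $1/2$. ∎

## Appendix F: Proof of Lemma 5

(a) Alternate $v$ and $-v$ for a unit vector $v$. The sample consists of all odd positions or all even positions.

(b) The sample is a uniformly random set of $L$ agents. Two distinct agents have average inner product $-1/(K-1)$, so $\mathbb E\|F(d)\|^2=L-L(L-1)/(K-1)$.

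(c) Let $n=\lceil(4ML)^{1/M}\rceil\le8L^{1/M}$. Sort the grid $\{0,\dots,n-1\}^M/(n\sqrt M)$ in the given order, and form $2ML$ disjoint pairs of consecutive points. In each pair, some coordinate changes by at least $1/(n\sqrt M)$. At least $L$ pairs share this coordinate and the sign of the change.

Take $L$ such pairs as the population. Then $F(d)$ is plus or minus half the sum of their differences, so $\|F(d)\|\ge L/(2n\sqrt M)$.

(d) Use equally many copies of the $M+1$ vertices of a regular simplex inscribed in the unit sphere. Distinct vertices have inner product $-1/M$. Let $t=\lfloor(M+1)/2\rfloor$. If a sample contains $n_a$ copies of vertex $a$, its sum has squared norm

$$
\frac{M+1}M\sum_a\Big(n_a-\frac L{M+1}\Big)^2\ge\frac{t(M+1-t)}M\ge\frac M4.
$$

The first inequality holds because the $n_a$ are integers with sum $L\equiv t\pmod{M+1}$.

(e) Put $\theta=L/K$. Position $j\in\{0,\dots,K-1\}$ is selected exactly when $j\theta$ lies in the arc $(d-\theta,d]$ modulo one. If the positions are arranged by the value of $j\theta$ modulo one, every sample is a cyclic interval in that arrangement.

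Let $\bar v$ be the mean of the $v_k$. By [14], the vectors $v_k-\bar v$ have an order in which all partial sums have norm at most $C\sqrt M$. Assign the agents to the arranged positions in this order. Each $F(d)$ is then a difference of two partial sums. ∎
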